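# SELF-NORMALIZED CRAMÉR-TYPE LARGE DEVIATIONS FOR $k$-WISE INDEPENDENT RANDOM VARIABLES

Claude

*Autonomous unpublished manuscript*

Let $X_1,\dots,X_n$ be centered random variables with finite variances, any $k$ of which are independent, and put $S_n=\sum X_i$, $V_n^2=\sum X_i^2$. Let $\Delta_{n,x}$ be the truncated moment quantity of Jing, Shao and Wang (2003), and $\eta=\Delta_{n,x}/(1+x)^2+(1+x)/\sqrt k$ for $x\ge0$. We prove that, if $\eta$ is below an absolute constant and $x^2\max EX_i^2\le\sum EX_i^2$, then $P(S_n\ge xV_n)=(1-\Phi(x))e^{\Lambda_n(x)}(1+O(1)\eta)$, where $\Lambda_n$ is an explicit functional of the marginal laws. Without the condition on the largest variance, the ratio to $1-\Phi(x)$ is $\exp\{O(1)(\Delta_{n,x}+(1+x)/\sqrt k)\}$. For all marginals satisfying that condition, the term $(1+x)/\sqrt k$ is of the best possible order whenever it is small and dominates $\Delta_{n,x}/(1+x)^2$. We apply the results to the Studentized bootstrap with $k$-wise independent resampling.

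*AMS subject classifications.* Primary 60F10; secondary 60G50, 62F40.

*Key words and phrases.* Large deviation, self-normalized sum, limited independence, $t$-statistic, bootstrap.

## 1. Introduction.

Let $X_1,\dots,X_n$ be random variables with $EX_i=0$ and $0<EX_i^2<\infty$. Write
$$S_n=\sum_{i=1}^nX_i,\qquad V_n^2=\sum_{i=1}^nX_i^2,\qquad B_n^2=\sum_{i=1}^nEX_i^2,$$
and, for $x\ge0$,
$$\varepsilon_{n,x}=\frac1{B_n^2}\sum_{i=1}^nEX_i^2\min\Big\{1,\frac{(1+x)|X_i|}{B_n}\Big\},\qquad \Delta_{n,x}=(1+x)^2\varepsilon_{n,x}.$$
For independent summands, Jing, Shao and Wang (2003, Theorem 2.1), extending Shao (1999), proved that
$$\frac{P(S_n\ge xV_n)}{1-\Phi(x)}=e^{O(1)\Delta_{n,x}}\tag{1.1}$$
provided that $\varepsilon_{n,x}$ is below an absolute constant and
$$x^2\max_{1\le i\le n}EX_i^2\le B_n^2.\tag{1.2}$$
Their Remark 2.2 raises the question whether (1.2) is needed.

Later work has taken two directions. The first sharpens or generalizes the conclusion. Shao and Zhou (2016) extended (1.1) to nonlinear statistics. Assuming third moments, Wang (2011) and Sang and Ge (2017) extracted correction factors and left remainders of fourth and fifth order, respectively, in the exponent. For i.i.d. variables with enough moments, these give asymptotic equivalence for $x=o(n^{1/4})$ and $x=o(n^{3/10})$. Gao, Shao and Shi (2022) obtained refinements for more general normalizers. For i.i.d. variables and $x$ proportional to $\sqrt n$, see Jing, Shao and Zhou (2004) and Borovkov (2025).

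The second direction relaxes independence, for instance to mixing sequences [Chen, Shao, Wu and Xu (2016); Gao, Shao and Shi (2022)] and to martingales [Fan, Grama, Liu and Shao (2019)].

We consider a different relaxation. The variables are *$k$-wise independent* if every subfamily of at most $k$ of them is independent. Examples are the entries of a random row of an orthogonal array of strength $k$, and the values of a random polynomial of degree less than $k$ over a finite field [Joffe (1974)]. No decay of dependence or martingale structure is available, and for fixed $k$ the central limit theorem can fail [Bradley and Pruss (2009)].

The closest published results in this setting concern ordinary sums of bounded variables. Schmidt, Siegel and Srinivasan (1995) proved Chernoff-type bounds. For random signs, threshold probabilities are determined up to an absolute error $O(k^{-1/2})$ [Diakonikolas, Kane and Nelson (2010); Benjamini, Gurel-Gurevich and Peled (2012)], and Derksen, Ivanov, Lee and Viola (2024) study the tails. An absolute error of that size gives no relative accuracy once $x$ exceeds $\sqrt{\log k}$.

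Our aim is to determine how much independence (1.1) and its refinements require. When $\varepsilon_{n,x}$ and $(1+x)/\sqrt k$ are small and (1.2) holds, we prove that $k$-wise independent variables satisfy
$$P(S_n\ge xV_n)=(1-\Phi(x))\,e^{\Lambda_n(x)}\Big\{1+O(1)\Big(\varepsilon_{n,x}+\frac{1+x}{\sqrt k}\Big)\Big\},$$
with no remainder in the exponent. The term in $k$ is of the best order, for every choice of marginals, as soon as it dominates $\varepsilon_{n,x}$. We also show that the estimate (1.1), with $(1+x)/\sqrt k$ added to $\Delta_{n,x}$, does not need (1.2). For instance, if the variables have a common law with a finite third moment, then $n^{1/3}$-wise independence gives the normal tail throughout $x=o(n^{1/6})$, and $o(n^{1/3})$-wise independence does not.

The conjugate method cannot be applied directly, because exponential tilting destroys $k$-wise independence. We show instead that a truncated tilt has nearly the same Fourier transform as in the independent case at frequencies up to order $\sqrt k$. We then control the nonlinear part of $S_n-xV_n$ using those frequencies alone.

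Section 2 contains the statements and Section 3 the application to the bootstrap. Section 4 reduces the upper estimates to three propositions. These are proved in Sections 6–8 from the lemmas of Section 5. Section 9 proves optimality.

## 2. Main results.

Let $k\in\{2,3,\dots,\infty\}$, where $k\ge n$ means independence. We write $P^\circ$ for the product of the marginal laws and $E^\circ$ for the corresponding expectation. The symbol $O(1)$ denotes a quantity bounded by an absolute constant. Put
$$\eta=\varepsilon_{n,x}+\frac{1+x}{\sqrt k}.$$
Define $\Lambda_n(0)=0$ and, for $x>0$,
$$\Lambda_n(x)=\frac{x^2}2+\sup_{b>0}\inf_{\lambda\ge0}\Big\{\sum_{i=1}^n\log Ee^{\lambda(bX_i-b^2X_i^2/2)}-\frac{\lambda x^2}2\Big\}.\tag{2.1}$$
The supremum in (2.1) is a finite-sample form of the exponent in Shao (1997). It depends only on the marginals.

**THEOREM 2.1.** *There is an absolute constant $A$ such that, if $X_1,\dots,X_n$ are $k$-wise independent and $x\ge0$ satisfies (1.2) and $\eta\le1/A$, then $|\Lambda_n(x)|\le A\Delta_{n,x}$ and*
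$$P(S_n\ge xV_n)=(1-\Phi(x))\,e^{\Lambda_n(x)}\big(1+O(1)\eta\big).\tag{2.2}$$

The next theorem does not assume (1.2). For $k=\infty$ it answers the question of Jing, Shao and Wang.

**THEOREM 2.2.** *There is an absolute constant $A$ such that, if $X_1,\dots,X_n$ are $k$-wise independent and $x\ge0$ satisfies $\eta\le1/A$, then*
$$\frac{P(S_n\ge xV_n)}{1-\Phi(x)}=\exp\Big\{O(1)\Big(\Delta_{n,x}+\frac{1+x}{\sqrt k}\Big)\Big\}.$$

Both the error term in $k$ and the requirement that $k$ be at least of order $x^2$ are sharp.

**THEOREM 2.3.** *There is an absolute constant $A$ with the following property. Fix a finite $k\ge2$, and any centered marginal laws and $x\ge0$ satisfying (1.2).*

(i) *If $A\varepsilon_{n,x}\le(1+x)/\sqrt k\le1/A$, there are $k$-wise independent laws $P_+$ and $P_-$ with these marginals such that*
$$\pm\Big(\frac{P_\pm(S_n\ge xV_n)}{P^\circ(S_n\ge xV_n)}-1\Big)\ge\frac{1+x}{A\sqrt k}.$$

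(ii) *If $\varepsilon_{n,x}\le1/A$ and $k\le x^2/A$, there is a $k$-wise independent law with these marginals such that $P(S_n\ge xV_n)\le e^{-0.51x^2}$.*

We record three consequences.

**COROLLARY 2.1.** *Let $X_1,\dots,X_n$ be $k$-wise independent with finite moments of order $2+\delta$, where $0<\delta\le1$. Put $d_{n,\delta}=B_n/(\sum E|X_i|^{2+\delta})^{1/(2+\delta)}$. For an absolute constant $A$ and $0\le x\le\min(d_{n,\delta},\sqrt k/A)$,*
$$\frac{P(S_n\ge xV_n)}{1-\Phi(x)}=1+O(1)\Big\{\Big(\frac{1+x}{d_{n,\delta}}\Big)^{2+\delta}+\frac{1+x}{\sqrt k}\Big\}.$$

**COROLLARY 2.2.** *Let the $X_i$ be $k$-wise independent and identically distributed, with $k\le n$ and $\kappa_3=E|X_1|^3/(EX_1^2)^{3/2}<\infty$. If $x\ge0$ and $\kappa_3(1+x)/\sqrt k$ is below an absolute constant, then*
$$P(S_n\ge xV_n)=(1-\Phi(x))\,e^{n\Lambda_1(x/\sqrt n)}\Big(1+O(1)\frac{\kappa_3(1+x)}{\sqrt k}\Big).$$

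This has the form of Cramér's classical theorem, with $k$ in place of $n$ in the error term.

**COROLLARY 2.3.** *Fix a common marginal law with mean zero and finite positive variance, and let $0\le x_n=o(\sqrt n)$.*

(i) *The relation $P(S_n\ge x_nV_n)\sim P^\circ(S_n\ge x_nV_n)$ holds for every sequence of $k_n$-wise independent laws if and only if $k_n/(1+x_n)^2\to\infty$.*

(ii) *Suppose $x_n\to\infty$. For an absolute constant $A$, the relation $\log P(S_n\ge x_nV_n)\sim-x_n^2/2$ holds for every such sequence if $k_n\ge Ax_n^2$. It fails for some such sequence if $2\le k_n\le x_n^2/A$.*

**REMARK 2.1.** Lower tails are obtained by replacing $X_i$ with $-X_i$. We do not compute the absolute constants, and we do not treat the shifted or general normalizers of Wang (2011) and Gao, Shao and Shi (2022).

**REMARK 2.2.** Take a common marginal law with a finite third moment. By Corollary 2.1, $k\ge n^{1/3}$ gives the normal tail uniformly for $x=o(n^{1/6})$. If $k_n=o(n^{1/3})$, Corollary 2.3(i) shows that this fails at $x_n=\sqrt{k_n}$ for some $k_n$-wise independent laws.

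## 3. An application to the Studentized bootstrap.

In this section only, $X_1,X_2,\dots$ are nondegenerate i.i.d. variables with mean $\mu$. Let $J_1,\dots,J_n$ be $k_n$-wise independent, uniform on $\{1,\dots,n\}$ and independent of the data. Let $T_n=\sqrt n(\bar X-\mu)/\hat\sigma$ be Student's statistic. Let $T_n^*=\sqrt n(\bar X^*-\bar X)/\hat\sigma^*$ be its version for the resample $X_{J_1},\dots,X_{J_n}$, and let $P^*$ denote probability given the data. We read $T_n\ge x$ as $\sqrt n(\bar X-\mu)\ge x\hat\sigma$, and likewise for $T_n^*$.

**THEOREM 3.1.** *Suppose that $E|X_1|^{2+\delta}<\infty$ for some $0<\delta\le1$, that $k_n\to\infty$, and that $a_n=o(\min\{n^{\delta/(4+2\delta)},\sqrt{k_n}\})$. Then*
$$\sup_{0\le x\le a_n}\Big|\frac{P^*(T_n^*\ge x)}{P(T_n\ge x)}-1\Big|\to0\qquad\text{a.s.}$$

PROOF. Put $y=x\{n/(n+x^2-1)\}^{1/2}$, so that $y\le2x$ for $n\ge2$. The events $T_n\ge x$ and $T_n^*\ge x$ are of the form $S_n\ge yV_n$, for the variables $X_i-\mu$ and $X_{J_i}-\bar X$ respectively. Given the data, the latter variables are centered and $k_n$-wise independent. By the strong law, their $d_{n,\delta}$ divided by $n^{\delta/(4+2\delta)}$ tends a.s. to a positive limit. By Corollary 2.1, both probabilities are $(1-\Phi(y))(1+o(1))$, uniformly in $x\le a_n$. □

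For independent resampling this is Theorem 3.1 of Jing, Shao and Wang (2003). If $\delta=1$ and $n$ is a prime power, their whole range $x=o(n^{1/6})$ is retained when the indices are the values of a random polynomial with $\lceil n^{1/3}\rceil$ coefficients.

## 4. Proof of the main results.

From now on $A$ is an absolute constant whose value may change, and "small" means below a suitable absolute constant. By scaling, $B_n=1$. We take $k$ finite. Statements for $k=\infty$, including those about $P^\circ$, follow by letting $k\to\infty$. Write
$$\varepsilon=\varepsilon_{n,x},\qquad\Delta=\Delta_{n,x},\qquad\mathcal E=\{S_n\ge xV_n\},\qquad\zeta(y)=\min(y^2,|y|^3).$$
Note that $k/(1+x)^2$ is large when $\eta$ is small, and that
$$\sum_iE\zeta(bX_i)\le2b^2\varepsilon\qquad\text{for }0<b\le2(1+x).\tag{4.1}$$

PROOF OF COROLLARY 2.1. Let $A_0$ be the constant of Theorem 2.2 and take $A=4A_0$. We have $\Delta\le((1+x)/d_{n,\delta})^{2+\delta}$, and $\Delta\le8$ in the stated range. If $\eta\le1/A_0$, apply Theorem 2.2. Otherwise the expression in braces exceeds $1/A_0$, and either $x<1$ or $1/A_0<8/x^2+2/A$. Then $x$ is bounded and the assertion is trivial. □

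PROOF OF COROLLARY 2.2. Here $\Lambda_n(x)=n\Lambda_1(x/\sqrt n)$, $\varepsilon\le\kappa_3(1+x)/\sqrt n$ and $\kappa_3\ge1$. Condition (1.2) reads $x^2\le n$. Apply Theorem 2.1. □

PROOF OF COROLLARY 2.3. By dominated convergence $\varepsilon_{n,x_n}\to0$, and (1.2) holds for large $n$. Sufficiency in (i) follows from Theorem 2.1 for $P$ and $P^\circ$. If the condition fails, then along a subsequence $k_n\le k_n':=\lceil L(1+x_n)^2\rceil$ for a large constant $L$. Theorem 2.3(i) with $k_n'$ gives $k_n$-wise independent laws for which the ratio stays away from 1. Part (ii) follows from Theorems 2.2 and 2.3(ii). □

PROOF OF THEOREM 2.2. Let $I=\{i:8x^2EX_i^2>1\}$. If $I$ is empty, Theorem 2.1 applies. Otherwise put $m=|I|$ and $v^2=\sum_{i\in I}EX_i^2$. Lemma 5.1(i) gives $x^2EX_i^2\le9E\zeta(xX_i)$ for $i\in I$. Hence
$$1\le m\le8x^2v^2\le A\varepsilon x^2.\tag{4.2}$$
Thus $x$ is large, $v$ is small and $m\le\min(x^2/4,k/2)$. Also $\Delta\ge1/A$, so constant factors are of the form $e^{O(1)\Delta}$.

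Let $S',V'$ be formed from the indices outside $I$, and $S'',V''$ from those in $I$. Let $F$ be an event of positive probability determined by $(X_i)_{i\in I}$. Given $F$, the remaining variables are $(k-m)$-wise independent with unchanged marginals, and their total variance is $1-v^2\ge1/2$. At any level $y\in[x/2,2x]$ they satisfy (1.2), and their values of $\varepsilon$ and $\eta$ are at most $6\varepsilon$ and $6\eta$. By Theorem 2.1,
$$P(S'\ge yV'\mid F)=(1-\Phi(x))e^{O(1)\Delta}\qquad\text{if }y\ge0,\ y^2=x^2+O(1)\varepsilon x^2.\tag{4.3}$$

For the upper bound we delete observations as in Jing, Shao and Wang (2003, (5.7)) and Liu, Shao, Shi and Xu (2026, Lemma 4.2). By the Cauchy–Schwarz inequality, $S''\le\sqrt m\,V''$ and $\sqrt{x^2-m}\,V'+\sqrt m\,V''\le xV_n$. So $\mathcal E\subset\{S'\ge\sqrt{x^2-m}\,V'\}$, and (4.3) applies with $F$ the sure event.

For the lower bound take $F=\{|S''|\le2v,\ V''\le2v\}$. Markov's inequality gives $P(F)\ge1/2$. Put $y=x+8xv^2+4v$, which equals $x(1+O(1)\varepsilon)$ by (4.2). On $F\cap\{V'\ge1/2,\ S'\ge yV'\}$,
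$$S_n\ge x(1+8v^2)V'\ge x\sqrt{V'^2+4v^2}\ge xV_n.$$
Apply Lemmas 5.1 and 5.2, given $F$, to $Z_i=e^{-3x^2X_i^2}$ for $i\notin I$. This yields
$$P(V'<1/2\mid F)\le e^{3x^2/4}\big(e^{-3x^2+A\varepsilon x^2}+4e^{-k/2}\big)\le e^{-x^2}.$$
The last quantity is at most half of the probability in (4.3). Hence $P(\mathcal E)\ge\frac14P(S'\ge yV'\mid F)$. □

PROOF OF THEOREM 2.1. The bound on $\Lambda_n$ is part of the following proposition.

**PROPOSITION 4.1.** *Let $x>0$ and let $\varepsilon$ be small. Then $|\Lambda_n(x)|\le A\varepsilon x^2$, and the supremum and infimum in (2.1) are attained at a pair $(b,\lambda)$. Put*
$$Y_i=bX_i,\quad\xi_i=Y_i-\frac{Y_i^2}2,\quad Q=\sum_iY_i^2,\quad W=\frac1x\sum_i\xi_i-\frac x2,\tag{4.4}$$
*and $\rho=E^\circ e^{\lambda xW}=e^{\Lambda_n(x)-x^2/2}$. Under $dP_0=\rho^{-1}e^{\lambda xW}dP^\circ$ we have $E_0W=0$ and $E_0Q=x^2$. If (1.2) holds, then $b/x$ and $\lambda$ are both $1+O(1)\varepsilon$.*

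Set $h=K\eta/(1+x)$. Here $K$ is a large absolute constant, fixed before $\eta$ is required to be small. Thus
$$h\ge\frac K{\sqrt k},\qquad h\ge\frac{K\varepsilon}{1+x},\qquad(1+x)h\le1.\tag{4.5}$$

*Case 1: $0\le x<1$.* In this case we do not use (4.4). Put $\bar X_i=X_iI_{\{|X_i|\le1\}}$ and
$$w_i=\bar X_i-\frac x2\bar X_i^2,\qquad W=\sum_iw_i-\frac x2,\qquad U=\sum_i\bar X_i^2-1.\tag{4.6}$$
Lemma 5.1(i) gives $(EX_i^2)^2\le3E\zeta(X_i)$. With (4.1) it follows that
$$E^\circ W=-x+O(1)\varepsilon,\quad\operatorname{Var}^\circ W=1+O(1)\varepsilon,\quad\sum_iE|w_i|^3+E^\circ U^2\le A\varepsilon.\tag{4.7}$$
For $|t|,|s|\le1/h$, let $Z_i=\exp(\mathrm itw_i+\mathrm is\bar X_i^2)$. Then $|Z_i-1|\le A|X_i|/h$ and $|Z_i-1-\mathrm itX_i|\le AX_i^2/h^2$. Since $h^{-2}\le k/K^2$, Lemma 5.2 applies. The characteristic functions of $(W,U)$ under $P$ and $P^\circ$ therefore differ by at most $4e^{-k}\le h^2$ at $(t,s)$. By Lemma 5.3,
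$$P(W\ge0)=1-\Phi(x)+O(1)\eta,\qquad P(|W|\le U^2)\le A\eta.$$
Outside an event of probability at most $A\varepsilon$ we have $\bar X_i=X_i$ for all $i$. Then $S_n-xV_n=W+x(V_n-1)^2/2$ and $(V_n-1)^2\le U^2$. Hence
$$P(\mathcal E\,\triangle\,\{W\ge0\})\le A\eta.\tag{4.8}$$
Since $|\Lambda_n(x)|\le A\varepsilon$, this proves (2.2) in Case 1.

*Case 2: $x\ge1$.* With the notation (4.4), put $D=(\sqrt Q-x)^2/2$. Then $b(S_n-xV_n)=xW+D$, so
$$\mathcal E=\{xW\ge-D\}\supset\{W\ge0\}.\tag{4.9}$$
Let $M(x)=e^{x^2/2}(1-\Phi(x))$. Then $\rho M(x)=(1-\Phi(x))e^{\Lambda_n(x)}$ and $M(x)\ge1/(Ax)$. So (2.2) follows from the next two propositions, the second with $y=0$.

**PROPOSITION 4.2.** *If $x\ge1$, (1.2) holds and $\eta$ is small, then $P(W\ge0)=\rho\{M(x)+O(1)\eta/x\}$.*

**PROPOSITION 4.3.** *Under the same assumptions, for $0\le y\le x^2/2$,*
$$P(\mathcal E,\ xW<-y)\le A\rho\,e^{-y/3}\,\eta/x.$$

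This completes the proof of Theorem 2.1. □

## 5. Preliminary lemmas.

Let $\mathcal K=[0,3]\times[1/20,3]$. The first lemma is a variant of Lemmas 6.1 and 6.2 of Jing, Shao and Wang (2003).

**LEMMA 5.1.** *Let $EY=0$, $s^2=EY^2<\infty$ and $\bar\zeta=E\zeta(Y)$. For $(a,c)\in\mathcal K$, put $m=Ee^{aY-cY^2}$.*

(i) *We have $\min(s^2,s^3)\le3\bar\zeta$ and $\log m=(a^2/2-c)s^2+O(1)\bar\zeta$.*

(ii) *If $s\le2$, then $m=1+(a^2/2-c)s^2+O(1)\bar\zeta$. The density $e^{aY-cY^2}/m$ is at most $A$, and the expectation $\widetilde E$ that it defines satisfies*
$$\widetilde EY=as^2+O(1)\bar\zeta,\qquad\widetilde EY^2=s^2+O(1)\bar\zeta,\qquad\widetilde E(|Y|^3+Y^6)\le A\bar\zeta.$$

(iii) *Let $(\operatorname{Re}z_1,\operatorname{Re}z_2)\in\mathcal K$ and $|z_1|,|z_2|\le N$, where $N\ge1$. Then $Z=e^{z_1Y-z_2Y^2}$ satisfies $|Z|\le e^{45}$ and $|E(Z-1)|+E|Z-1|^2\le AN^2s^2$.*

PROOF. Splitting at $|Y|=1$ gives $s^2\le\bar\zeta+\bar\zeta^{2/3}$, whence the first inequality.

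Let $f(y)=e^{ay-cy^2}\le e^{45}$. Use Taylor's formula for $|y|\le1$, and the boundedness of $y^6f(y)$ for $|y|>1$. Up to errors $O(1)\zeta(y)$, the functions $f$, $yf$, $y^2f$ and $(|y|^3+y^6)f$ equal
$$1+ay+(a^2/2-c)y^2,\qquad y+ay^2,\qquad y^2,\qquad0.$$
Jensen's inequality gives $m\ge e^{-cs^2}$. If $s\le2$, then $s^4\le A\bar\zeta\le As^2$, and (i) and (ii) follow on taking expectations. If $s>2$, then $|\log m|\le As^2\le A\bar\zeta$, which proves (i).

The same two ranges of $|Y|$ give $|Z-1|\le AN|Y|$ and $|Z-1-z_1Y|\le AN^2Y^2$, which proves (iii). □

The next lemma adapts Lemma 4.1 of Gopalan, Kane and Meka (2018), which treats factors in the unit disk, to factors that may exceed 1 in modulus. The use of elementary symmetric polynomials follows Gopalan and Yehudayoff (2020).

**LEMMA 5.2.** *For each $H\ge1$ there is $\gamma>0$ with the following property. Let $k\ge2$, and let $Z_1,\dots,Z_n$ be $k$-wise independent complex variables with $|Z_i|\le H$ and*
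$$\Big|\sum_iE(Z_i-1)\Big|+\sum_iE|Z_i-1|^2\le\gamma k.$$
*Then $\Pi=\prod_iZ_i$ satisfies*
$$P(|\Pi|>e^k)\le e^{-k},\qquad\Big|E\,\Pi I_{\{|\Pi|\le e^k\}}-\prod_iEZ_i\Big|\le4e^{-k}.$$

PROOF. Let $p$ be the largest even integer not exceeding $k$, so that $k\le2p$. Put $g_i=Z_i-1$ and $R=|\sum g_i|+\sum|g_i|^2$.

Let $L$ be one of $\sum\operatorname{Re}g_i$, $\sum\operatorname{Im}g_i$ and $\sum|g_i|^2$. Its $p$th moment is the same as under independence. Its summands are bounded, so for $t>0$,
$$EL^p\le(p/t)^pE^\circ(e^{tL}+e^{-tL})\le2(p/t)^pe^{C(H,t)\gamma k}.$$
Therefore $ER^p\le6(3p/t)^pe^{C(H,t)\gamma k}$. Taking $t=9e^{11}$ and then $\gamma$ small, we obtain
$$E(R/p)^p\le e^{-10p}.\tag{5.1}$$

Let $e_j$ be the $j$th elementary symmetric polynomial in the $g_i$, and put $T=\sum_{j\le p}e_j$. Since $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$, Cauchy's estimate for $z\mapsto\prod(1+zg_i)$ gives
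$$|\Pi|\le e^R,\qquad|e_j|\le r^{-j}\exp\{\max(r,r^2)R\}\quad(r>0).$$
If $R\le e^{-6}p$, then $|\Pi|\le e^k$, and the choice $r=e^3$ gives $|\Pi-T|\le e^{-2p}\le e^{-k}$.

If $R>e^{-6}p$, the choice $r=e^{-6}p/R$ gives $|T|\le(e^8R/p)^p$, and also $e^k\le(e^8R/p)^p$. In both cases,
$$\big|\Pi I_{\{|\Pi|\le e^k\}}-T\big|\le e^{-k}+2(e^8R/p)^p.$$
By (5.1), the right side has expectation at most $3e^{-k}$.

By $k$-wise independence, $ET$ is the polynomial $T$ evaluated at $(Eg_i)$. For $\gamma\le e^{-6}/2$, this deterministic vector falls under the first case. Hence $|ET-\prod EZ_i|\le e^{-k}$.

Finally, $P(|\Pi|>e^k)\le P(R>p)\le e^{-k}$ by (5.1). □

The third lemma bounds the mass of a parabolic region using only bounded frequencies. Its proof splits the sample, a device familiar from Berry–Esseen bounds for nonlinear statistics [e.g., Bentkus, Bloznelis and Götze (1996)].

**LEMMA 5.3.** *Let $(w_i,u_i)$ be independent random vectors with finite second moments. Let $W$ and $U$ equal $\sum w_i$ and $\sum u_i$ up to additive constants. Suppose that $0<h\le1$, $\sigma^2=\operatorname{Var}W\in[1/2,2]$ and $\sum E|w_i-Ew_i|^3\le h$. Let $\nu$ be a finite measure on $\mathbb R^2$ such that*
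$$\Big|\int e^{\mathrm i(tw+su)}\,d\nu-Ee^{\mathrm i(tW+sU)}\Big|\le h^2\qquad\text{for }|t|,|s|\le1/h.\tag{5.2}$$
*Then, with $\mu=EW$, for every interval $J$,*
$$|\nu(w\in J)-P(N(\mu,\sigma^2)\in J)|\le Ah,\tag{5.3}$$
*and*
$$\nu(|w|\le u^2)\le A(h+EU^2).\tag{5.4}$$

PROOF. The mass of $\nu$ is at most 2, so we may assume that $h$ is small. With $\operatorname{sinc}y=\sin y/y$, put
$$\kappa(y)=\operatorname{sinc}^2(y/8),\qquad\psi(y)=(1-\operatorname{sinc}(y/2))^2.$$
These are Fourier transforms of signed measures on $[-1,1]$, of total variation at most 1 and 4 respectively. Moreover,
$$I_{\{|y|\le4\}}\le2\kappa(y)\le\frac A{1+y^2},\qquad I_{\{|y|\ge1\}}\le A\psi(y),\qquad\psi(y)\le A\min(1,y^4).$$
Applying (5.2) to $\psi(h(w-\mu))$ and $\psi(u)$ gives
$$\nu(|w-\mu|\ge1/h)\le Ah^2,\qquad\nu(|u|\ge1)\le A(h^2+EU^2).\tag{5.5}$$

Restrict $\nu$ to $|w-\mu|<1/h$, normalize it, and let $f$ be the resulting characteristic function of $w-\mu$. For $|t|\le1/h$,
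$$|f(t)-Ee^{\mathrm it(W-\mu)}|\le A\min(h^2,|t|/h).$$
The integral of this bound against $dt/|t|$ over $|t|\le1/h$ is at most $Ah$. Also,
$$|Ee^{\mathrm it(W-\mu)}-e^{-\sigma^2t^2/2}|\le Ah|t|^3e^{-t^2/6}\qquad\text{for }|t|\le1/(Ah)$$
by Petrov (1975, Chapter V, Lemma 1). Esseen's smoothing inequality now gives (5.3).

For (5.4), let $r$ range over the numbers $2^{-l}$ with $l\ge1$ and $r^2>h$. Then
$$\{|w|\le u^2\}\subset\{|w|\le4h\}\cup\{|u|\ge1\}\cup\bigcup_r\{|w|\le4r^2,\ |u|\ge r\}.$$
The first two sets are handled by (5.3) and (5.5). By (5.2), the set indexed by $r$ has measure at most
$$A\,E\kappa(W/r^2)\psi(U/r)+Ah^2.$$
There are at most $\log(1/h)$ values of $r$, so the terms $Ah^2$ sum to at most $Ah$.

Since $\operatorname{Var}w_i\le h^{2/3}$, we can split the indices into two blocks in each of which the sum of the $w_i$ has variance at least $1/8$. By the Berry–Esseen theorem, either block sum lies in any interval of length $r^2$ with probability at most $Ar^2$. Thus the conditional expectation of $\kappa(W/r^2)$, given either block, is at most $Ar^2$.

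Write $U=U_0+U_1+U_2$, where $U_0=EU$ and $U_1,U_2$ are the centered block sums of the $u_i$. Then $\psi(U/r)\le A\sum_l\min(1,U_l^4/r^4)$, and each $U_l$ is determined by one block. Hence
$$\sum_rE\kappa(W/r^2)\psi(U/r)\le A\sum_{l=0}^2E\sum_rr^2\min(1,U_l^4/r^4)\le A\sum_{l=0}^2EU_l^2=A\,EU^2.\qquad\square$$

The last lemma uses duality and hypercontractivity as in Austrin and Håstad (2011) and O'Donnell and Zhao (2018). Norms refer to the uniform law on $\{-1,1\}^n$.

**LEMMA 5.4.** *Let $H:\{-1,1\}^n\to[-1,1]$, and let $a$ be the $L^2$ norm of its projection on the polynomials of degree at most $k$. There is a real function $g$, depending measurably on $H$, such that $\|g\|_\infty\le\min(1,3^ka)$ and $H-g$ is orthogonal to those polynomials.*

PROOF. If $3^ka\ge1$, take $g=H$. Otherwise, for $p$ of degree at most $k$, Bonami's inequality states that $\|p\|_4\le3^{k/2}\|p\|_2$ [O'Donnell (2014, Chapter 9)]. By Hölder's inequality, $\|p\|_2\le3^k\|p\|_1$. Thus $|\langle H,p\rangle|\le3^ka\|p\|_1$, and the Hahn–Banach theorem provides $g$.

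The admissible functions $g$ form a compact convex set whose graph over $H$ is closed. Its element of least $L^2$ norm is a Borel function of $H$. □

## 6. Proof of Proposition 4.1.

Write $b=\beta x$, and let $G(\lambda,\beta)$ be $2/x^2$ times the expression in braces in (2.1). The function $G$ is smooth on $(0,\infty)^2$ and convex in $\lambda$. By Lemma 5.1(i) and (4.1),
$$G(\lambda,\beta)=\beta^2\lambda^2-(1+\beta^2)\lambda+O(1)\varepsilon\tag{6.1}$$
for $\beta\le2$ and $1/2\le\lambda\le3$. The same formula holds for $\beta\ge2$ and $\lambda=2/\beta^2$; here we use the lemma with $Y=xX_i$ and $(a,c)=(2/\beta,1)$.

Take $\lambda=2$ when $\beta\le1/2$, and $\lambda=2/\beta^2$ when $\beta\ge2$. This shows that $\inf_\lambda G\le-3/2+A\varepsilon$ for such $\beta$.

For $1/2\le\beta\le2$, the main term of (6.1) equals
$$\beta^2(\lambda-\lambda_\beta)^2-1-\tfrac14(\beta-\beta^{-1})^2,\qquad\lambda_\beta=\tfrac12(1+\beta^{-2})\in[\tfrac58,\tfrac52].$$
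For small $\varepsilon$, therefore, $G(\lambda_\beta,\beta)$ is less than both $G(1/2,\beta)$ and $G(3,\beta)$. By convexity, the infimum over $\lambda\ge0$ is attained at a point $\lambda(\beta)\in(1/2,3)$.

The derivative $\partial_\lambda^2G$ is a positive multiple of a sum of tilted variances. It is strictly positive, since otherwise $G$ would be linear in $\lambda$. So $\lambda(\beta)$ is unique and smooth, and
$$G(\lambda(\beta),\beta)=-1-\tfrac14(\beta-\beta^{-1})^2+O(1)\varepsilon.$$
The supremum over $\beta>0$ is thus $-1+O(1)\varepsilon$, and it is attained in $(1/2,2)$. This proves $|\Lambda_n(x)|\le A\varepsilon x^2$.

Both partial derivatives of $G$ vanish at the optimal pair. This means that
$$E_0\Big(\sum_iY_i-\frac Q2\Big)=\frac{x^2}2,\qquad E_0\Big(\sum_iY_i-Q\Big)=0.$$
Hence $E_0W=0$ and $E_0Q=E_0\sum Y_i=x^2$.

Under (1.2) we have $EY_i^2\le4$. Lemma 5.1(ii) then turns the last two equalities into $\beta^2=1+O(1)\varepsilon$ and $\lambda\beta^2=1+O(1)\varepsilon$. □

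## 7. Proof of Proposition 4.2.

We introduce a family of conjugate measures that also serves in Section 8. Put $s_i^2=EY_i^2\le4$ and $\zeta_i=E\zeta(Y_i)$. Then
$$\sum_is_i^2=x^2(1+O(1)\varepsilon),\qquad\sum_i\zeta_i\le8\varepsilon x^2,\qquad s_i^4\le A\zeta_i.$$
We may assume that $0.9\le\lambda\le1.1$ and $\rho\ge e^{-3x^2/4}$. For $-3/4\le\theta\le3/8$, define
$$L_\theta=e^{\lambda xW+\theta(Q-x^2)},\qquad\rho_\theta=E^\circ L_\theta,\qquad dP_\theta=\rho_\theta^{-1}L_\theta\,dP^\circ,$$
and set $U=x^{-3/2}(Q-x^2)$.

The measure $P_\theta$ is a product measure, and $(\lambda,\lambda/2-\theta)\in\mathcal K$. Lemma 5.1(ii) gives
$$\operatorname{Var}_\theta W=1+O(1)\varepsilon,\qquad\sum_iE_\theta|\xi_i/x|^3\le\frac{A\varepsilon}x,\qquad\operatorname{Var}_\theta Q\le A\varepsilon x^2.\tag{7.1}$$
The first derivative of $\log\rho_\theta$ is $E_\theta Q-x^2$, which vanishes at $\theta=0$. The second is $\operatorname{Var}_\theta Q$. Therefore
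$$\rho_\theta\le\rho\,e^{A\varepsilon\theta^2x^2},\qquad E_\theta U^2\le A(1+\theta^2x^2)\varepsilon/x.\tag{7.2}$$

For $|t|,|s|\le1/h$, put
$$Z_i=\exp\{(\lambda+\mathrm it/x)\xi_i+(\theta+\mathrm isx^{-3/2})Y_i^2\}.$$
By Lemma 5.1(iii) with $N=4/(xh)$, and by (4.5),
$$\Big|\sum_iE(Z_i-1)\Big|+\sum_iE|Z_i-1|^2\le Ah^{-2}\le Ak/K^2.$$
So Lemma 5.2 applies when $K$ is large. The event $\Omega_\theta=\{\prod|Z_i|\le e^k\}$ does not depend on $(t,s)$, and $P(\Omega_\theta^c)\le e^{-k}$.

Using the given $k$-wise independent law $P$, define
$$\nu_\theta(C)=\rho_\theta^{-1}E\big[L_\theta\,I_{\Omega_\theta}I_{\{(W,U)\in C\}}\big].$$
By Lemma 5.2, the Fourier transform of $\nu_\theta$ at $(t,s)$ differs from $E_\theta e^{\mathrm i(tW+sU)}$ by at most
$$\frac{4e^{-k}}{\prod_iE|Z_i|}\le4e^{-k+12x^2}\le h^2.$$
The first inequality here is Jensen's. Together with (7.1) and (4.5), this shows that *Lemma 5.3 applies to $\nu_\theta$, with $(W,U)$ distributed according to $P_\theta$.*

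Now take $\theta=0$ and let $\sigma^2=\operatorname{Var}_0W$. Recall that $E_0W=0$, and note that $M(y)=\int_0^\infty e^{-yw}\,d\Phi(w)$. By (5.3) and integration by parts,
$$P(W\ge0)=\rho\int_{w\ge0}e^{-\lambda xw}\,d\nu_0+O(1)e^{-k}=\rho\{M(\lambda\sigma x)+O(1)h\}+O(1)e^{-k}.$$
Since $|M'(y)|\le y^{-2}$ and $\lambda\sigma=1+O(1)\varepsilon$, we have $M(\lambda\sigma x)=M(x)+O(1)\varepsilon/x$. Finally, $e^{-k}\le\rho h$ because $k/x^2$ is large. □

## 8. Proof of Proposition 4.3.

Put $p_y=\rho e^{-y/3}\eta/x$. Since $\rho e^{-y/3}\ge e^{-11x^2/12}$ and $k/x^2$ is large,
$$x^2e^{-k}+\varepsilon e^{-x^2}\le Ap_y.\tag{8.1}$$
We treat $Q\le4x^2$ and $Q>4x^2$ separately.

*The region $Q\le4x^2$.* Here $D\le x^2/2$. For integers $0\le j\le x^2/2$, let
$$\mathcal E_j^\pm=\{-D\le xW<0,\ j\le D<j+1,\ \pm(Q-x^2)\ge0\}.$$
By (4.9), the events with $j\ge\lfloor y\rfloor$ cover $\mathcal E\cap\{xW<-y,\ Q\le4x^2\}$. Since $D\le(Q-x^2)^2/(2x^2)=xU^2/2$, each of them is contained in $\{|W|\le U^2\}$.

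On $\mathcal E_j^+$ we have $Q-x^2\ge2x\sqrt{2j}$, and we take $\theta=3\sqrt{2j}/(8x)$. On $\mathcal E_j^-$ we have $x^2-Q\ge x\sqrt{2j}$, and we take $\theta=-3\sqrt{2j}/(4x)$. In both cases $\theta\in[-3/4,3/8]$ and $\theta^2x^2\le2j$. On the event in question,
$$\log L_\theta\ge-1.1(j+1)+1.5j=0.4j-1.1.$$
By (5.4) and (7.2),
$$P(\mathcal E_j^\pm)\le e^{-k}+e^{1.1-0.4j}\rho_\theta\,\nu_\theta(|w|\le u^2)\le e^{-k}+A\rho\,(1+j)e^{(A\varepsilon-0.4)j}\,\frac\eta x.$$
Summing over $j\ge\lfloor y\rfloor$ and using (8.1) gives the bound $Ap_y$.

*The region $Q>4x^2$.* By (8.1) it suffices to prove that
$$P(\mathcal E,\ Q>4x^2)\le A\varepsilon e^{-x^2}.\tag{8.2}$$
We start from the decomposition in Lemma 8.1 of Jing, Shao and Wang (2003). Put
$$N=\sum_iI_{\{|Y_i|>1\}},\qquad\bar Y_i=Y_iI_{\{|Y_i|\le1\}},\qquad\bar S=\sum_i\bar Y_i.$$
On $\mathcal E$, the Cauchy–Schwarz inequality gives $\bar S\ge(x-\sqrt N)\sqrt Q$. So on the event in (8.2), either $N\ge x^2/16$ or $\bar S\ge3x^2/2$.

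Let $l=\lceil x^2/16\rceil\le k$. Since $EN\le8\varepsilon x^2$ and $\varepsilon$ is small,
$$P(N\ge l)\le E\binom Nl\le\frac{(EN)^l}{l!}\le(128e\varepsilon)^l\le A\varepsilon e^{-x^2}.$$

For the other alternative, put $q_i=\min(Y_i^2,4x^2)$ and $R=x^{-2}\sum q_i-1$. Then $R\ge3$ when $Q>4x^2$. Let $m$ be the largest even integer not exceeding $9x^2/4$. With $z_0=3x^2/2$, we have $(z/z_0)^m\le e^{-m}e^{3|z|/2}$ for all real $z$. Since $m+2\le k$,
$$P(\bar S\ge z_0,\ Q>4x^2)\le E(\bar S/z_0)^mR^2=E^\circ(\bar S/z_0)^mR^2\le e^{2-9x^2/4}\sum_{a=\pm3/2}E^\circ e^{a\bar S}R^2.\tag{8.3}$$
For $a=\pm3/2$, Taylor's formula gives
$$Ee^{a\bar Y_i}=1+\tfrac98s_i^2+O(1)\zeta_i,\qquad Eq_ie^{a\bar Y_i}=s_i^2+O(1)\zeta_i,\qquad Eq_i^2e^{a\bar Y_i}\le Ax^2\zeta_i.$$
Also $Ee^{a\bar Y_i}\ge e^{-3/2}$. So, under the product measure with density proportional to $e^{a\bar S}$, the variable $R$ has mean $O(1)\varepsilon$ and variance at most $A\varepsilon$. Hence
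$$E^\circ e^{a\bar S}R^2\le A\varepsilon\exp(9x^2/8+A\varepsilon x^2).$$
Inserting this in (8.3) proves (8.2). □

## 9. Proof of Theorem 2.3.

Let $\mathbf X=(X_i^{+},X_i^{-})_{i\le n}$ consist of $2n$ independent variables, where $X_i^\pm$ has the $i$th marginal law. Given $\mathbf X$, draw signs $\omega\in\{-1,1\}^n$ with density $f_{\mathbf X}$ relative to the uniform law, and set $X_i=X_i^{\omega_i}$. The choice $f_{\mathbf X}\equiv1$ produces $P^\circ$.

Suppose that $f_{\mathbf X}-1$ is orthogonal to all polynomials of degree at most $k$. Then any $k$ of the signs are jointly uniform and independent of $\mathbf X$. So the $X_i$ are $k$-wise independent with the prescribed marginals. Below, functions of $(X_i)$ are regarded as functions of $\omega$ for fixed $\mathbf X$.

*Proof of (i).* For $x\ge1$, take $W,\rho,P_0$ from Proposition 4.1, with $w_i=\xi_i/x$ and $\tau=\lambda x$. For $x<1$, take $W,w_i$ from (4.6), with $\rho=1$, $P_0=P^\circ$ and $\tau=0$. Put $\ell=\varepsilon/(1+x)$.

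In both cases $dP_0=\rho^{-1}e^{\tau W}dP^\circ$ and $\rho\ge e^{-x^2}$. Each marginal of $P_0$ has density at most $A$ with respect to that of $P^\circ$. By (4.7) and (7.1),
$$|E_0W|\le2,\qquad\operatorname{Var}_0W\in[\tfrac12,2],\qquad\sum_iE_0|w_i-E_0w_i|^3\le A\ell.\tag{9.1}$$
By (4.8), Proposition 4.3 and Theorem 2.1, all with $k=\infty$,
$$P^\circ(\mathcal E\,\triangle\,\{W\ge0\})\le A\rho\ell,\qquad P^\circ(\mathcal E)\le\frac{A\rho}{1+x}.\tag{9.2}$$

Fix a smooth probability density $\pi$ supported in $[1,2]$, and put $\chi(y)=\int\sin(ty)\pi(t)\,dt$. Then $\chi$ is a Schwartz function, $|\chi|\le1$, and
$$\int_0^\infty\chi(y)\,dy=\int\frac{\pi(t)}t\,dt\ge\frac12.$$
Let $H=\chi(TW)$ with $T=K_1\sqrt k$, where the absolute constant $K_1$ is chosen next. Once $K_1$ is fixed, the hypothesis of (i) allows us to assume that $T\ell$ and $(1+x)/\sqrt k$ are small.

We first show that $H$ is nearly orthogonal to the polynomials of degree at most $k$. For $v\in[T,2T]$, write
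$$e^{\mathrm ivw_i}=\alpha_i+\beta_i\omega_i,\qquad|\alpha_i|^2+|\beta_i|^2=1,$$
where $\alpha_i,\beta_i$ depend only on $(X_i^+,X_i^-)$. The squared norm of the projection of $e^{\mathrm ivW}$ on those polynomials is
$$\sum_{|J|\le k}\prod_{i\in J}|\beta_i|^2\prod_{i\notin J}|\alpha_i|^2\le2^k\prod_i\big(1-\tfrac12|\beta_i|^2\big).\tag{9.3}$$
The bound on the marginal densities gives
$$E|\beta_i|^2=\tfrac12\operatorname{Var}(e^{\mathrm ivw_i})\ge A^{-1}\operatorname{Var}_0(e^{\mathrm ivw_i}).$$
By symmetrization and $1-\cos y\ge y^2/2-|y|^3/6$,
$$\operatorname{Var}_0(e^{\mathrm ivw_i})\ge v^2\operatorname{Var}_0w_i-\tfrac43v^3E_0|w_i-E_0w_i|^3.$$
Hence $\sum E|\beta_i|^2\ge T^2/A$, by (9.1). The expectation of (9.3) is then at most $2^ke^{-T^2/A}$, with $A$ independent of $K_1$.

Let $a(\mathbf X)$ and $g$ be given by Lemma 5.4 for $H$. By the triangle inequality, $Ea(\mathbf X)\le2^{k/2}e^{-T^2/A}$. We fix $K_1$ so that $3^kEa(\mathbf X)\le e^{-k}$. The densities $f_{\mathbf X}=1\pm(H-g)/2$ are nonnegative. They define $k$-wise independent laws $P_\pm$ such that
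$$\pm\{P_\pm(\mathcal E)-P^\circ(\mathcal E)\}\ge\tfrac12\big(E^\circ HI_{\mathcal E}-e^{-k}\big).\tag{9.4}$$

It remains to bound $E^\circ HI_{\mathcal E}$ from below. The function $e^{-\tau w}\chi(Tw)I_{\{w\ge0\}}$ has total variation at most $A$. By (9.2) and the Berry–Esseen theorem under $P_0$,
$$E^\circ HI_{\mathcal E}=\rho\Big\{\int_0^\infty\phi(w)\chi(Tw)\,dw+O(1)\ell\Big\},$$
where $\phi(w)$ is $e^{-\tau w}$ times the $N(E_0W,\operatorname{Var}_0W)$ density. We have $\phi(0)\ge1/A$, and $|\phi'|\le A(1+x)$ on $[0,\infty)$. Therefore
$$E^\circ HI_{\mathcal E}\ge\frac\rho T\Big\{\frac{\phi(0)}2-\frac{A(1+x)}T-AT\ell\Big\}\ge\frac{\rho\,\phi(0)}{4T}.$$
Since $k/(1+x)^2$ is large, $e^{-k}$ is at most half of the last quantity. Dividing (9.4) by $P^\circ(\mathcal E)$ and using (9.2) proves (i).

*Proof of (ii).* Since $k\ge2$, the level $x$ is large, and we use the notation (4.4). Let $F=\mathcal E\cap\{xW\ge-x^2/10\}$. By Propositions 4.1–4.3 with $k=\infty$,
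$$P^\circ(F)\le e^{-x^2/2+A\varepsilon x^2},\qquad P^\circ(\mathcal E\setminus F)\le Ae^{-8x^2/15+A\varepsilon x^2}.\tag{9.5}$$

Let $q=q(\mathbf X)$ be the probability of $F$ under uniform signs. Apply Lemma 5.4 to $H=I_F$, for which $a\le\sqrt q$. Take
$$f_{\mathbf X}=1-\frac{H-g}{1+\|g\|_\infty}.$$
Then $0\le f_{\mathbf X}\le2$ everywhere, and $f_{\mathbf X}\le2\cdot3^k\sqrt q$ on $F$. The resulting $k$-wise independent law satisfies
$$P(\mathcal E)\le2P^\circ(\mathcal E\setminus F)+2\cdot3^kEq^{3/2}\le2P^\circ(\mathcal E\setminus F)+2\cdot3^k\big(P^\circ(F)\,Eq^2\big)^{1/2}.\tag{9.6}$$

On $F$ we have $\sum\xi_i\ge0.4x^2$. Let $\xi_i^\pm$ denote $\xi_i$ evaluated at $X_i^\pm$. Markov's inequality gives
$$q\le e^{-0.24x^2}\prod_i\tfrac12\big(e^{0.6\xi_i^+}+e^{0.6\xi_i^-}\big).$$
By Lemma 5.1(ii),
$$\tfrac12\big\{Ee^{1.2\xi_i}+(Ee^{0.6\xi_i})^2\big\}=1-0.06s_i^2+O(1)\zeta_i.$$
Hence $Eq^2\le e^{-0.54x^2+A\varepsilon x^2}$. Together with (9.5) and (9.6), this yields
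$$P(\mathcal E)\le A\,3^ke^{-0.52x^2+A\varepsilon x^2}.$$
The right side is at most $e^{-0.51x^2}$ when $\varepsilon$ and $k/x^2$ are small. □

## REFERENCES

AUSTRIN, P. and HÅSTAD, J. (2011). Randomly supported independence and resistance. *SIAM J. Comput.* **40** 1–27.

BENJAMINI, I., GUREL-GUREVICH, O. and PELED, R. (2012). On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261.

BENTKUS, V., BLOZNELIS, M. and GÖTZE, F. (1996). A Berry–Esseen bound for Student's statistic in the non-i.i.d. case. *J. Theoret. Probab.* **9** 765–796.

BOROVKOV, K. (2025). On large deviation probabilities for self-normalized sums of random variables. arXiv:2501.12480.

BRADLEY, R. C. and PRUSS, A. R. (2009). A strictly stationary, $N$-tuplewise independent counterexample to the central limit theorem. *Stochastic Process. Appl.* **119** 3300–3318.

CHEN, X., SHAO, Q.-M., WU, W. B. and XU, L. (2016). Self-normalized Cramér-type moderate deviations under dependence. *Ann. Statist.* **44** 1593–1617.

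DERKSEN, H., IVANOV, P., LEE, C. H. and VIOLA, E. (2024). Pseudorandomness, symmetry, smoothing: II. arXiv:2407.12110.

DIAKONIKOLAS, I., KANE, D. M. and NELSON, J. (2010). Bounded independence fools degree-2 threshold functions. In *Proc. 51st IEEE FOCS* 11–20.

FAN, X., GRAMA, I., LIU, Q. and SHAO, Q.-M. (2019). Self-normalized Cramér type moderate deviations for martingales. *Bernoulli* **25** 2793–2823.

GAO, L., SHAO, Q.-M. and SHI, J. (2022). Refined Cramér-type moderate deviation theorems for general self-normalized sums with applications to dependent random variables and winsorized mean. *Ann. Statist.* **50** 673–697.

GOPALAN, P., KANE, D. M. and MEKA, R. (2018). Pseudorandomness via the discrete Fourier transform. *SIAM J. Comput.* **47** 2451–2487. Numbering as in arXiv:1506.04350.

GOPALAN, P. and YEHUDAYOFF, A. (2020). Concentration for limited independence via inequalities for the elementary symmetric polynomials. *Theory Comput.* **16**.

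JING, B.-Y., SHAO, Q.-M. and WANG, Q. (2003). Self-normalized Cramér-type large deviations for independent random variables. *Ann. Probab.* **31** 2167–2215.

JING, B.-Y., SHAO, Q.-M. and ZHOU, W. (2004). Saddlepoint approximation for Student's $t$-statistic with no moment conditions. *Ann. Statist.* **32** 2679–2711.

JOFFE, A. (1974). On a set of almost deterministic $k$-independent random variables. *Ann. Probab.* **2** 161–162.

LIU, S.-H., SHAO, Q.-M., SHI, H. and XU, J.-Y. (2026). Sharp Cramér-type moderate deviation bounds for the self-normalized maximum of partial sums. arXiv:2610.21975.

O'DONNELL, R. (2014). *Analysis of Boolean Functions*. Cambridge Univ. Press.

O'DONNELL, R. and ZHAO, Y. (2018). On closeness to $k$-wise uniformity. arXiv:1806.03569.

PETROV, V. V. (1975). *Sums of Independent Random Variables*. Springer, New York.

SANG, H. and GE, L. (2017). Further refinement of self-normalized Cramér-type moderate deviations. *ESAIM Probab. Stat.* **21** 201–219.

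SCHMIDT, J. P., SIEGEL, A. and SRINIVASAN, A. (1995). Chernoff–Hoeffding bounds for applications with limited independence. *SIAM J. Discrete Math.* **8** 223–250.

SHAO, Q.-M. (1997). Self-normalized large deviations. *Ann. Probab.* **25** 285–328.

SHAO, Q.-M. (1999). A Cramér type large deviation result for Student's $t$-statistic. *J. Theoret. Probab.* **12** 385–398.

SHAO, Q.-M. and ZHOU, W.-X. (2016). Cramér type moderate deviation theorems for self-normalized processes. *Bernoulli* **22** 2029–2079.

WANG, Q. (2011). Refined self-normalized large deviations for independent random variables. *J. Theoret. Probab.* **24** 307–329.
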